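\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{infthm}[thm]{Informal Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}_{\mathbf{m},\mathbf{p}}}
\newcommand{\ged}{\textnormal{gED}}
\newcommand{\red}{\textnormal{rED}}
\newcommand{\one}{\mathbf{1}}

\title{On the Real Critical Points of Polynomial Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many critical points of a quadratic loss can be real for convolutional networks with monomial activation. Shahverdi, Marchetti and Kohn bounded their number by the generic Euclidean distance degree of a Segre--Veronese variety, which is a count over the complex numbers. We prove that, for every Segre--Veronese variety, all of these critical points are real for an open set of inner products and targets. The same holds for networks of any depth with non-overlapping filters or with filters of size two, and for all two-layer networks. For arbitrary strides, the fraction of the bound that is attained tends to one with the depth. Moreover, we give lower bounds for the special inner products that arise from the square-error loss of a dataset.
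\end{abstract}

\section{INTRODUCTION}
The functions that an architecture can represent form its \emph{neuromanifold}, and regression with a quadratic loss is a nearest point problem on this set. If the activation is polynomial, the critical points of the problem solve algebraic equations, and intersection theory counts them over the complex numbers. Shahverdi, Marchetti and Kohn \cite{smk} carried this out for deep Convolutional Neural Networks (CNNs) with activation $x\mapsto x^r$. They showed that the neuromanifold has the same generic Euclidean distance degree as a Segre--Veronese variety. This gives an explicit upper bound on the number of critical points, which grows super-exponentially with the depth.

Training only encounters real critical points, and a complex count can be far larger than the real one. One could therefore hope to lower the bound of \cite{smk} by discarding the non-real solutions. In this work, we show that essentially nothing can be gained in this way.

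\subsection{Summary of Results}
We first consider the distance problem for which the formula of \cite{smk} is stated, where the inner product is arbitrary.

\begin{infthm}[Section \ref{sec:dist}]
For a suitable inner product and target, the number of real critical points equals the bound of \cite{smk} if the filters do not overlap, if they have size two, or if there are two layers. For $L$ layers with filter size $k$ and any strides, the ratio between the two numbers can be made at least $1-12(k-1)/L$.
\end{infthm}

The exact statement also holds for every Segre--Veronese variety, i.e., for rank-one approximation of partially symmetric tensors of any format. Our examples have at least as many strict local minima as the degree of the neuromanifold. This gives a lower bound for the problem of counting local minima, which was raised in \cite{smk}. Along the way, we interpret the alternating sum in their formula as a count of sequences of words, and determine its asymptotics.

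For the proof, we use a loss made of a few squared linear measurements with very different weights. Its critical points lie near constrained critical points of ratios of measurements. We then degenerate the measurements along a triangulation in which every relevant simplex contributes a \emph{linear} system, and hence a real solution. Overlapping filters cause an additional difficulty: the neuromanifold is then a projection of the Segre--Veronese variety, so fewer measurements are available. We show that enough of them remain by a rearrangement inequality on the computation tree of the network.

For $r>1$, the inner products that come from datasets are moment matrices, so they are not arbitrary. We treat them separately.

\begin{infthm}[Section \ref{sec:loss}]
The counts above are attained by the square-error loss of a dataset if the network is followed by a suitable fixed linear read-out. Without a read-out, a fraction $2^{-k}-o(1)$ of the bound is attained for even $r$ and non-overlapping filters, as $L\to\infty$. For all $r>1$, all strides and \emph{every} spanning set of inputs, some labels attain the bound up to a factor $2^{O(kL)}$.
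\end{infthm}

For comparison, the bound itself is $r^{(1/2+o(1))(k-1)L^2}$.

\section{RELATED WORK}
We review complex counts of critical points on neuromanifolds, and constructions of real critical points.

\paragraph{Critical Points on Neuromanifolds.}
The Euclidean distance degree was introduced in \cite{dhost}, and a closed formula for Segre--Veronese varieties is given in \cite{kmqs}. Critical points of linear CNNs are studied in \cite{kmmt,kmst}, and \cite{shah} identifies their complex count with the generic Euclidean distance degree of a Segre variety. Monomial CNNs are treated in \cite{smk}, which is our starting point. Later work covers generic polynomial activations \cite{razor} and distance degrees of shallow networks \cite{graz}. The general counting formulas in this literature are over $\mathbb{C}$.

\paragraph{Real Critical Points.}
The closest result known to us is due to Kozhasov \cite{koz}, who showed that all eigenvectors of a symmetric tensor can be real. This concerns Veronese varieties with the Frobenius product, whose distance degree is smaller than the generic one. For weighted rank-one approximation of $3\times3$ matrices, Ottaviani, Spaenlehauer and Sturmfels \cite{oss} give an instance in which $19$ of the $39$ critical points are real. For a related problem, Markwig, Markwig and Shustin \cite{mms} use tropical methods to make a constant fraction of the singular surfaces in a pencil real.

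\paragraph{Patchworking.}
Our method is a form of Viro's patchworking \cite{viro}, which was extended to complete intersections by Sturmfels \cite{stu}. Attaching a real critical point to a simplex, as in Lemma \ref{lem:viro}, is a known idea; see \cite{shu,blr}. Triangulating by joins of faces in consecutive slices follows Itenberg and Viro \cite{iv}. Our loss realizes geometrically the decomposition of the distance degree into polar degrees \cite{dhost}. What we add is a family of simplices that accounts for the entire distance degree, and its realization by measurements of a CNN.

\section{BACKGROUND}
In this section, we fix notation and state the results that we use.

\subsection{Polynomial Convolutional Networks}
Fix a depth $L\geq2$, filter sizes $k_i\geq2$ and strides $s_i\geq1$ for $0\leq i<L$, and an exponent $r\geq1$. Write $(w\star_s x)[a]=\sum_j w[j]\,x[sa+j]$. The CNN with filters $w_i\in\R^{k_i}$ is
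\[
\varphi_{\mathbf w}(x)=w_{L-1}\star_{s_{L-1}}\big(\cdots (w_1\star_{s_1}(w_0\star_{s_0}x)^r)^r\cdots\big)^r,
\]
with powers taken entrywise. Its neuromanifold $\M$ is the set of all $\varphi_{\mathbf w}$. Unless stated otherwise, the output is a scalar. Further outputs are shifts of the first one, so they only change $\M$ by a linear isomorphism. The filters are \emph{non-overlapping} if $k_i\leq s_i$ for all $i<L-1$. We put
\begin{gather*}
p_i=k_i-1,\qquad m_i=r^{L-1-i},\qquad S_i=s_0\cdots s_{i-1},\\
n=\sum_ip_i,\qquad \bar p=\max_ip_i,\qquad \Delta=n!\prod_i\frac{m_i^{p_i}}{p_i!}.
\end{gather*}
Filters without zero entries are described, up to scale, by the $n$ ratios $z_{ij}=w_i[j]/w_i[j-1]$, where $1\leq j\leq p_i$. We call the pairs $(i,j)$ \emph{slots}. For $z$ in the torus $T=(\R^*)^n$, let $\varphi_z$ be the network with these ratios and with $w_i[0]=1$.

\begin{thm}[{\cite[Theorems 4.5, 4.6 and Corollaries 4.7, 4.8]{smk}}]\label{thm:smk}
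For $r>1$, the neuromanifold has dimension $n+1$ and degree $\Delta$. The map $(\kappa,z)\mapsto\kappa\varphi_z$ is an injective immersion of $\R^*\times T$ into its smooth locus.
\end{thm}

\subsection{Segre--Veronese Varieties}
For arbitrary positive integers $m_i,p_i$, let $\V$ be the cone over the Segre--Veronese variety. It consists of the multiples of the tensors $\bigotimes_i w_i^{\otimes m_i}$ with $w_i\in\R^{p_i+1}$. The same coordinates $(\kappa,z)$ parametrize an open part of its smooth locus.

A linear functional, evaluated on $\bigotimes_i w_i^{\otimes m_i}$ or on $\varphi_{\mathbf w}$, is a form of multidegree $\mathbf m$ in the filters. We call these forms \emph{measurements}, and denote their vector space by $U$. For $\V$, every form of multidegree $\mathbf m$ is a measurement. For $\M$, the space $U$ is in general smaller.

\subsection{Euclidean Distance Degree}
Let $X$ be a real algebraic cone, $A$ a positive-definite matrix, and $u$ a point of the ambient space. For generic $(A,u)$, the function $\textnormal{d}_A(f,u)^2=(f-u)^\top A(f-u)$ has a constant number $\ged(X)$ of complex critical points on the smooth locus of $X$.

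\begin{thm}[{\cite{kmqs} and \cite[Proposition 4.10]{smk}}]\label{thm:ged}
Put $H=\sum_im_ih_i$. Then $\ged(\V)$ is the coefficient of $\prod_ih_i^{p_i}$ in
\[
\frac{\prod_i(1-h_i)^{p_i+1}}{(1-H)(1-2H)}.
\]
For a CNN with $r>1$, we have $\ged(\M)=\ged(\V)$.
\end{thm}

The alternating sum in those papers is recovered by expanding the reciprocal of the denominator as $\sum_j(2^{j+1}-1)H^j$.

\begin{defn}
Let $\red(X)$ be the maximum, over all positive-definite $A$ and all $u$, of the number of non-degenerate real critical points of $\textnormal{d}_A(\cdot,u)^2$ on the smooth locus of $X$.
\end{defn}

Non-degenerate critical points survive small perturbations. Hence the maximum is attained on an open set of pairs $(A,u)$, and $\red(X)\leq\ged(X)$.

\section{REAL CRITICAL POINTS}
In this section, we state our main results. The construction behind them is given in Appendix \ref{app:constr}, and the theorems are deduced from it in Appendix \ref{app:proofs}. Appendix \ref{app:toy} works through a small network.

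\subsection{Distance Minimization}\label{sec:dist}
We begin with the case in which all measurements are available.

\begin{thm}\label{thm:sv}
For all $\mathbf m$ and $\mathbf p$, we have $\red(\V)=\ged(\V)$.
\end{thm}
\begin{proof}
See Section \ref{app:sv} in the appendix.
\end{proof}

The equality carries over to three families of networks. The last two include networks with stride one, whose projective neuromanifolds are singular.

\begin{thm}\label{thm:exact}
We have $\red(\M)=\ged(\M)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $r\geq1$ and the filters are non-overlapping;
\item[(ii)] $r>1$ and $k_i=2$ for all $i<L-1$, with arbitrary strides;
\item[(iii)] $r>1$ and $L=2$, with arbitrary filter sizes and strides.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{app:exact} in the appendix.
\end{proof}

In particular, every entry of \cite[Table 1]{smk} occurs as a number of real critical points. For the remaining architectures, the bound is asymptotically exact.

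\begin{thm}\label{thm:asym}
Assume that $r>1$. For all filter sizes and strides,
\[
\Big(1-\frac{12\bar p^2}{n}\Big)(2^{n+1}-1)\Delta\;\leq\;\red(\M)\;\leq\;\ged(\M)\;\leq\;(2^{n+1}-1)\Delta .
\]
Thus, $\red(\M)\sim\ged(\M)\sim2^{n+1}\Delta$ as $L\to\infty$ with bounded filter sizes. Moreover, $\red(\M)/\ged(\M)\to1$ as $r\to\infty$ with fixed depth and filter sizes.
\end{thm}
\begin{proof}
See Section \ref{app:asym} in the appendix.
\end{proof}

\begin{rmk}
In all three theorems, at least $\Delta$ of the critical points that we construct are strict local minima; see Proposition \ref{prop:dist}.
\end{rmk}

\subsection{The Square-Error Loss}\label{sec:loss}
We now consider $\mathcal L_{\mathcal D}(\varphi)=\sum_{(x,y)\in\mathcal D}(\varphi(x)-y)^2$ for a finite dataset $\mathcal D$. Non-degenerate critical points persist when we perturb $\mathcal D$ or add samples near $(0,0)$. Each example below therefore yields an open set of datasets of any larger size, and in particular large generic ones.

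\begin{cor}\label{cor:data}
The lower bounds of Theorems \ref{thm:exact} and \ref{thm:asym} are attained by the square-error loss of a dataset with $n+1$ samples in each of the following cases:
\begin{enumerate}
\item[(i)] $r=1$ and the filters are non-overlapping;
\item[(ii)] the network has several outputs with disjoint receptive fields, and the prediction is a fixed linear combination of them with at least $\dim U$ positive and at least $\dim U$ negative weights.
\end{enumerate}
\end{cor}
\begin{proof}
See Section \ref{app:data} in the appendix.
\end{proof}

Without a read-out, we prove the following. Call a finite set of inputs \emph{spanning} if the forms $\mathbf w\mapsto\varphi_{\mathbf w}(x)$ span $U$. Every large generic set is spanning.

\begin{thm}\label{thm:loss}
Assume that $r>1$.
\begin{enumerate}
\item[(i)] Let $r$ be even, and let the filters be non-overlapping and of a fixed size $k$. As $L\to\infty$, there are datasets for which $\mathcal L_{\mathcal D}$ has at least $(2^{-k}-o(1))\,\ged(\M)$ non-degenerate real critical points.
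\item[(ii)] For all filter sizes and strides, and for every spanning set of inputs, there are labels for which $\mathcal L_{\mathcal D}$ has at least $(1-4\bar p^2/n)\,2^{-n}\Delta$ non-degenerate real critical points.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{app:loss} in the appendix.
\end{proof}

Since $2^{-n}\Delta>2^{-2n-1}\ged(\M)$, no choice of spanning inputs removes the super-exponential growth in the depth.

\section{CONCLUSIONS AND FUTURE WORK}
We have shown that the generic Euclidean distance degree is attained by real critical points for all Segre--Veronese varieties and for three families of CNNs. For all other polynomial CNNs, it is attained asymptotically. Any substantial improvement of the bound of \cite{smk} for deep networks must therefore use the moment structure of the loss, and Theorem \ref{thm:loss} limits what this can achieve.

Two questions remain open. First, we have not proved exact equality for deep networks with overlapping filters of size at least three. Second, we do not know whether all critical points of the square-error loss can be real for $r>1$ without a read-out.

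\appendix

\section{ON THE CONSTRUCTION OF CRITICAL POINTS}\label{app:constr}
In this section, we attach simplices to words, count the simplices that contribute a solution, and turn sequences of them into critical points. A solution of a square system is \emph{non-degenerate} if the Jacobian is invertible there.

\subsection{Words and Simplices}
Fix a finite alphabet with a total order $\prec$. The \emph{content} $q=(q_\nu)$ of a word records how often each letter $\nu$ occurs. We regard the box $\Pi_q=\prod_\nu\{0,\dots,q_\nu\}$ as a subset of $\Z^{|q|}$ through the coordinates
\[
v\mapsto\one(v_\nu\geq j),\qquad 1\leq j\leq q_\nu .
\]
In these coordinates, the affine functions are exactly the sums of functions of a single $v_\nu$. A \emph{lower face} for a function $\Omega$ on a finite subset of $\Z^d$ is the set of minimizers of $\Omega-\xi$ for some linear $\xi$. A \emph{unimodular simplex} is a set of $d+1$ points $\gamma$ such that the vectors $(1,\gamma)$ form a basis of $\Z^{d+1}$.

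To a word $W$ with content $q$, we attach a set $\sigma(W)\subseteq\Pi_q$ by recursion on the alphabet. For the empty alphabet it is a point. Otherwise, call the smallest letter $1$, and split $W$ at its occurrences:
\[
W=V_0\,1\,V_1\,1\cdots1\,V_{q_1}.
\]
Let $o_t$ be the content of $V_{t+1}\cdots V_{q_1}$, and put
\[
\sigma(W)=\bigcup_{0\leq t\leq q_1}\{t\}\times\big(o_t+\sigma(V_t)\big).
\]
The $t$-th piece lies in the slice $v_1=t$, inside the translate by $o_t$ of the box of $V_t$. We call this translate the $t$-th sub-box. Each coordinate $(\mu,j)$ with $\mu\neq1$ is non-constant on exactly one sub-box, say the $t$-th, and we say that it \emph{belongs to} $t$. It equals $1$ on the earlier sub-boxes and $0$ on the later ones.

\begin{defn}
Let $C$ be a symmetric matrix with positive entries, indexed by the letters. The order \emph{dominates} the content $q$ if, for all letters $\nu\prec\mu$ that occur in $q$,
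\[
C_{\nu\mu}>\sum_{\nu'\succ\nu,\ \nu'\neq\mu}q_{\nu'}\,C_{\nu'\mu}.
\]
\end{defn}

If $C_{\nu\mu}=\rho_\nu\rho_\mu$, it suffices that every occurring letter satisfies
\begin{equation}\label{eq:super}
\rho_\nu>\sum_{\nu'\succ\nu}q_{\nu'}\,\rho_{\nu'}.
\end{equation}

\begin{lem}\label{lem:simplex}
The set $\sigma(W)$ is a unimodular simplex, and it determines $W$. If the order dominates $q$, then $\sigma(W)$ is a lower face of $\Pi_q$ for $\frac12\sum_{\nu,\mu}C_{\nu\mu}v_\nu v_\mu$.
\end{lem}
\begin{proof}
We use induction on the alphabet. Consider masses $y_v$ on $\sigma(W)$, and prescribe integer values for $\sum_vy_v$ and for all the sums $\sum_vy_v\one(v_\nu\geq j)$. The total and the equations with $\nu=1$ determine the mass of each slice, which is an integer. The equations for the coordinates belonging to $t$ then form a system of the same kind for $V_t$. Hence there is a unique solution and it is integral, which proves unimodularity. Each piece of $\sigma(W)$ affinely spans its sub-box, so it determines that sub-box and, by induction, $V_t$.

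Now assume that the order dominates $q$. We may suppose that $q_1>0$, and discard the letters that do not occur. Up to an affine function, the given function is $\Lambda(v)=\sum_{\nu\prec\mu}C_{\nu\mu}v_\nu v_\mu$. By domination, raising $v_\mu$ by one in the slice $v_1=t$ raises $\Lambda$ by a number in
\[
I_{t,\mu}=\big[\,tC_{1\mu},\ (t+1)C_{1\mu}\big).
\]
The order also dominates the content of $V_t$. By induction, we can choose the coefficients $\xi_{\mu j}$ of the coordinates belonging to $t$ so that the minimizers of $\Lambda-\xi$ on the $t$-th sub-box form the $t$-th piece of $\sigma(W)$.

Let $(\mu,j)$ belong to $t$. Since the piece spans the sub-box, it contains a point with $v_\mu=j-1$ and a point with $v_\mu=j$. Comparing them with their neighbours in direction $\mu$ shows that $\xi_{\mu j}\in I_{t,\mu}$. Consequently, raising $v_\mu$ from $j-1$ to $j$ strictly decreases $\Lambda-\xi$ in all slices before $t$, and strictly increases it in all slices after $t$. The minimizers in each slice therefore lie in the sub-box of that slice. Finally, choose the coefficients $\xi_{1j}$ so that all slices have the same minimum.
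\end{proof}

Next, fix $\omega\in\R$ and, for each letter, numbers $\alpha_\nu,\beta_\nu\geq0$ that are not both zero and satisfy $\alpha_\nu-\beta_\nu=\omega$. We call $W$ \emph{regular} for $(\omega,\alpha,\beta)$ if the solution of
\begin{equation}\label{eq:bary}
\sum_{v\in\sigma(W)}y_v=\omega,\qquad \sum_{v\in\sigma(W)}y_v\,\one(v_\nu\geq j)=-\beta_\nu\quad(1\leq j\leq q_\nu)
\end{equation}
has no zero entry. Let $Z=\{\nu:\alpha_\nu\beta_\nu=0\}$. We give a word the weight $\prod_\nu\tau_\nu^{q_\nu}$, and put $h_\nu=\tau_\nu/(1+\tau_\nu)$.

\begin{lem}\label{lem:count}
For every order, the generating series of the regular words is $G_Z-\one(\omega=0)$, where
\[
G_Z=\frac{\prod_{\nu\in Z}(1-h_\nu)}{1-\sum_\nu h_\nu}.
\]
\end{lem}
\begin{proof}
The empty word is regular if, and only if, $\omega\neq0$. This settles the empty alphabet. For the inductive step, let $G'_Z$ and $G'=G'_\emptyset$ denote the series for the alphabet without the letter $1$. The words with $q_1=0$ contribute $G'_Z-\one(\omega=0)$.

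If $q_1>0$, then \eqref{eq:bary} gives the slices the masses $\alpha_1,0,\dots,0,-\beta_1$. Put $\chi_\mu=\alpha_1+\beta_\mu=\alpha_\mu+\beta_1$. This number is positive, because $2\chi_\mu=\alpha_1+\beta_1+\alpha_\mu+\beta_\mu$. A coordinate belonging to $t$ equals $1$ on the earlier pieces, whose total mass is $\alpha_1$ if $t>0$. Therefore, \eqref{eq:bary} splits into systems of the same form for the words $V_t$, with parameters
\[
(\alpha_1,\chi,\beta)\ \text{ for }t=0,\qquad (0,\chi,\chi)\ \text{ for }0<t<q_1,\qquad(-\beta_1,\alpha,\chi)\ \text{ for }t=q_1 .
\]
Each middle word has the series $G'-1$. If $\omega\geq0$, then all $\alpha_\nu$ are positive, so the first word has the series $G'_Z$ and the last one has $G'-\one(1\in Z)$. If $\omega<0$, then all $\beta_\nu$ are positive and these two series are exchanged. In both cases the total is
\[
G'_Z-\one(\omega=0)+\frac{\tau_1G'_Z\,(G'-\one(1\in Z))}{1-\tau_1(G'-1)}
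=G'_Z\,\frac{1-h_1\one(1\in Z)}{1-h_1G'}-\one(\omega=0),
\]
which equals $G_Z-\one(\omega=0)$.
\end{proof}

\begin{cor}\label{cor:irreg}
Among the words with a given non-zero content, the number of irregular ones is at most the number with two equal adjacent letters plus the number whose first letter lies in $Z$.
\end{cor}
\begin{proof}
The series $G_\emptyset$ counts the words without equal adjacent letters, known as Smirnov words \cite{fs}. For $\nu\notin Y$, we have $G_Y-G_{Y\cup\{\nu\}}=\tau_\nu G_{Y\cup\{\nu\}}$. Every subset of the alphabet arises as $Z$ for suitable parameters with $\omega=1$, so $G_{Y\cup\{\nu\}}$ counts some set of words. Hence the difference is coefficientwise at most the series of all words that begin with $\nu$. Now add the letters of $Z$ one at a time.
\end{proof}

\subsection{Configurations}\label{app:config}
From now on, $m_i$ and $p_i$ are arbitrary positive integers. The letters are the pairs $\nu=(i,a)$ with $0\leq a<m_i$, and we call $i$ the layer of $\nu$.

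\begin{defn}
A \emph{configuration} is a sequence of words $(W_0,\dots,W_{c+1})$, with $c\geq0$ and $W_1,\dots,W_c$ non-empty, that contains $p_i$ letters of layer $i$ in total, for each $i$.
\end{defn}

A configuration is obtained by cutting one of $\Delta$ words of length $n$ at a non-empty subset of its $n+1$ gaps, including the two ends. Thus, there are $(2^{n+1}-1)\Delta$ configurations. A uniformly random word arises by ordering the slots at random and giving each slot an independent uniform letter of its layer.

Fix $C$. We call a content \emph{dominated} if some order dominates it. For each content we fix an order, which is a dominating one whenever possible. A configuration is \emph{regular} if its words are regular for the following parameters at the letter $(i,a)$:
\begin{equation}\label{eq:roles}
\begin{array}{c|ccc|c}
 &\omega&\alpha&\beta&Z\\\hline
W_0&1&a+1&a&a=0\\
W_1,\dots,W_c&0&m_i&m_i&\emptyset\\
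W_{c+1}&-1&m_i-a-1&m_i-a&a=m_i-1
\end{array}
\end{equation}
It is \emph{admissible} if it is regular and the contents of all its words are dominated. The $\Delta$ configurations with $c=n$ are always admissible.

\begin{lem}\label{lem:ged}
The number of regular configurations is $\ged(\V)$.
\end{lem}
\begin{proof}
Set $\tau_{(i,a)}=\tau_i$, so that $\sum_\nu h_\nu=H$. By Lemma \ref{lem:count}, the regular configurations are counted by the coefficient of $\prod_i\tau_i^{p_i}$ in
\[
\Big(\frac{\prod_i(1-h_i)}{1-H}\Big)^2\sum_{c\geq0}\Big(\frac{H}{1-H}\Big)^c=\frac{\prod_i(1-h_i)^2}{(1-H)(1-2H)}.
\]
For $h=\tau/(1+\tau)$ and any series $G$, the coefficient of $\tau^p$ in $G(h)$ equals the coefficient of $h^p$ in $(1-h)^{p-1}G(h)$, as one checks on $G=h^j$. Apply this in each variable and compare with Theorem \ref{thm:ged}.
\end{proof}

\subsection{From Configurations to Critical Points}
The analytic input is the following standard lemma.

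\begin{lem}\label{lem:viro}
Let $F_\varepsilon=\sum_\gamma\varepsilon^{\Omega(\gamma)}(b_\gamma+o(1))z^\gamma$ be a family of real polynomials in $d$ variables with a fixed finite support, where $b_\gamma\neq0$ and $\varepsilon\to0^+$. Suppose that the minimizers of $\Omega-\xi$ form a unimodular simplex $\sigma$, and that the solution of $\sum_{\gamma\in\sigma}y_\gamma(1,\gamma)=(\omega,g)$ has no zero entry. Then, for small $\varepsilon$, the system
\[
\kappa F_\varepsilon=\omega,\qquad \kappa z_l\,\partial_lF_\varepsilon=g_l\quad(1\leq l\leq d)
\]
has a non-degenerate real solution such that each $\varepsilon^{\xi_l}z_l$ has a non-zero limit.
\end{lem}
\begin{proof}
Substitute $z_l=\varepsilon^{-\xi_l}\tilde z_l$ and $\kappa=\varepsilon^{-\min(\Omega-\xi)}\tilde\kappa$. The system converges to the given linear system in the monomials $y_\gamma=\tilde\kappa b_\gamma\tilde z^\gamma$, for $\gamma\in\sigma$. By unimodularity, these monomials are global coordinates on $(\R^*)^{d+1}$. Hence the limit system has a non-degenerate solution in the real torus, and this solution persists.
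\end{proof}

In the coordinates $z$, a form of multidegree $\mathbf m$ is a polynomial with exponents in
\[
\Gamma=\{\gamma\in\Z^n: m_i\geq\gamma_{i1}\geq\dots\geq\gamma_{ip_i}\geq0\ \text{ for all }i\}.
\]
For a letter $\nu=(i,a)$, put $J_\nu(\gamma)=\#\{j:\gamma_{ij}>a\}$.

\begin{defn}\label{def:realize}
The space $U$ \emph{realizes} $C$ if two conditions hold. First, there are $f_i>0$ such that $U$ is invariant under $z_{ij}\mapsto\delta^{f_i}z_{ij}$ for all $\delta>0$. Second, for every $K$ there are $K_i\geq K$ and a family $F_\varepsilon=\sum_{\gamma\in\Gamma}\varepsilon^{\Omega(\gamma)}(b_\gamma+o(1))z^\gamma$ in $U$, with $b_\gamma\neq0$ and
\begin{equation}\label{eq:lift}
\Omega(\gamma)=\sum_{i,j}K_i\,\gamma_{ij}(\gamma_{ij}-m_i)+\frac12\sum_{\nu,\mu}C_{\nu\mu}J_\nu(\gamma)J_\mu(\gamma).
\end{equation}
\end{defn}

\begin{prop}\label{prop:polar}
Suppose that $U$ realizes $C$. Then there are $P_0,\dots,P_{n+1}\in U$ and distinct points of $T$, one for each admissible configuration $(W_0,\dots,W_{c+1})$, with the following property. At that point, $P_0P_{c+1}\neq0$, the forms $P_1,\dots,P_c$ vanish with independent differentials, and $P_{c+1}/P_0$ has a non-degenerate critical point on $\{P_1=\dots=P_c=0\}$.

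For the configurations with $W_0$ empty, one may instead take $P_0=\sqrt Q$. Here, $Q$ is any prescribed form of multidegree $2\mathbf m$ that is positive on non-zero filters.
\end{prop}
\begin{proof}
Let $P_t$ be obtained from $F_\varepsilon$ by $z_{ij}\mapsto\delta^{tf_i}z_{ij}$. We choose $K$ large, then $\varepsilon$ small, and then $\delta$ small. There are finitely many configurations, so we can treat them one at a time. Put $(\omega_0,\dots,\omega_{c+1})=(1,0,\dots,0,-1)$, and consider the following square system in $\kappa_0,\dots,\kappa_{c+1}$ and $z$:
\begin{equation}\label{eq:lagr}
\kappa_tP_t=\omega_t\quad\text{for all }t,\qquad \sum_{t=0}^{c+1}\kappa_t\,z_{ij}\partial_{ij}P_t=0\quad\text{for all slots}.
\end{equation}
Eliminating $\kappa_0$ and $\kappa_{c+1}$ gives the Lagrange system of $\log|P_0/P_{c+1}|$ under the constraints $P_1=\dots=P_c=0$. It therefore suffices to find a non-degenerate real solution with $z\in T$.

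\emph{Step 1: separating the words.} We divide the slots into blocks $0,\dots,c+1$. In layer $i$, block $t$ receives as many slots as $W_t$ has letters of that layer. Block $c+1$ receives the smallest indices $j$, block $c$ the next ones, and so on. On block $t$, substitute $z_{ij}=\delta^{-tf_i}\zeta_{ij}$.

As $\delta\to0$, the leading terms of $P_t$ are those with $\gamma_{ij}=m_i$ on the blocks after $t$ and $\gamma_{ij}=0$ on the blocks before $t$. Such exponents exist because of the order in which the slots were assigned. We denote their set by $\Gamma_t$, and regard it in the coordinates of block $t$. Thus, $P_t=M_t\,(F^t+o(1))$. Here, $M_t$ is a power of $\delta$ times the product of $\zeta_{ij}^{m_i}$ over the blocks after $t$, and $F^t$ is the polynomial in the variables of block $t$ that has the coefficients of $F_\varepsilon$ on $\Gamma_t$.

Absorb $M_t$ into $\kappa_t$. For a slot in block $t$, the second equation of \eqref{eq:lagr} converges to $\kappa_t\zeta_{ij}\partial_{ij}F^t+m_i\sum_{t'<t}\kappa_{t'}F^{t'}=0$. Hence the limit of \eqref{eq:lagr} splits into one system for each block:
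\begin{equation}\label{eq:block}
\kappa_tF^t=\omega_t,\qquad\kappa_t\,\zeta_{ij}\partial_{ij}F^t=-m_i\,\one(t>0).
\end{equation}
If $W_0$ is empty, then all $z_{ij}$ tend to infinity. In that case $\sqrt Q/M_0$ converges locally, with all derivatives, to a non-zero constant. So the same limit is obtained for $P_0=\sqrt Q$, with this constant as $F^0$.

\emph{Step 2: solving one block.} Let $q$ be the content of $W_t$. In each layer $i$, sort the letters $(i,a)$ of $W_t$ by non-increasing $a$, and assign them in this order to the slots of block $t$. This gives numbers $a_{ij}$. The points of $\Gamma_t$ with $\gamma_{ij}-a_{ij}\in\{0,1\}$ for all these slots form a translate of $\Pi_q$, on which $J_\nu=v_\nu+\textnormal{const}$.

Up to an affine function, the first sum in \eqref{eq:lift} equals $\sum K_i(\gamma_{ij}-a_{ij})(\gamma_{ij}-a_{ij}-1)$ on $\Gamma_t$. This vanishes on the translate of $\Pi_q$ and is at least $2K$ elsewhere. The second sum does not depend on $K$. By Lemma \ref{lem:simplex}, the translate of $\sigma(W_t)$ is therefore a unimodular lower face of $\Gamma_t$ when $K$ is large.

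In the coordinates of $\Pi_q$, the linear system that Lemma \ref{lem:viro} associates with \eqref{eq:block} is \eqref{eq:bary}, with $\omega=\omega_t$ and $\beta_{(i,a)}=m_i\one(t>0)+a\omega_t$. These are the parameters in \eqref{eq:roles}. Since $W_t$ is regular, \eqref{eq:block} has a non-degenerate solution in the real torus. Together, these solutions persist to one of \eqref{eq:lagr} for small $\delta$.

\emph{Step 3: distinctness.} The point determines $c$, since $P_{c+1}$ is the first of $P_1,P_2,\dots$ that does not vanish there. For fixed $c$, different divisions into blocks give different orders of growth in $\delta$. For a fixed division, different words $W_t$ give different lower faces of $\Gamma_t$, hence different $\xi$, and hence different orders of growth of $\zeta$ in $\varepsilon$.
\end{proof}

\begin{prop}\label{prop:dist}
Let $X=\V$, or let $X=\M$ with $r>1$, and suppose that $U$ realizes $C$. For small $\eta>0$, the function
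\begin{equation}\label{eq:loss}
\mathcal L=(\kappa P_0-1)^2+\sum_{t=1}^n\eta^t(\kappa P_t)^2
\end{equation}
has at least as many non-degenerate critical points on the smooth locus of $X$ as there are admissible configurations. At least $\Delta$ of them are local minima. The same holds for $\textnormal{d}_A(\cdot,u)^2$, for some positive-definite $A$ and some $u$.
\end{prop}
\begin{proof}
We use the coordinates $(\kappa,z)$; see Theorem \ref{thm:smk}. Put $\phi_t=P_t/P_0$ and $\Phi=\sum_{t=1}^n\eta^t\phi_t^2$. Where $P_0\neq0$, the function $\mathcal L$ is a strictly convex quadratic in $\kappa$. Its minimum is $\Phi/(1+\Phi)$, attained at some $\kappa\neq0$. Thus, each non-degenerate critical point of $\Phi$ gives one of $\mathcal L$ with the same index.

Let $z^*$ be a point from Proposition \ref{prop:polar}. If $c=n$, then $\phi_1,\dots,\phi_n$ are local coordinates centred at $z^*$, so $z^*$ is a non-degenerate minimum of $\Phi$. There are $\Delta$ such points. If $c<n$, introduce $\lambda_t=\eta^{t-c-1}\phi_t/\phi_{c+1}$ for $1\leq t\leq c$. Near $z^*$, the equation $d\Phi=0$ becomes
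\[
\phi_t=\eta^{c+1-t}\lambda_t\phi_{c+1}\quad(1\leq t\leq c),\qquad
d\phi_{c+1}+\sum_{t=1}^c\lambda_t\,d\phi_t+\sum_{t=c+2}^n\eta^{t-c-1}\frac{\phi_t}{\phi_{c+1}}\,d\phi_t=0 .
\]
At $\eta=0$, this is the Lagrange system of $\phi_{c+1}$ on $\{\phi_1=\dots=\phi_c=0\}$, which has a non-degenerate solution at $z^*$. The solution persists for small $\eta>0$. Eliminating the $\lambda_t$ gives a non-degenerate critical point of $\Phi$ that tends to $z^*$.

Finally, each $\kappa P_t$ is the restriction to $X$ of a linear functional. Adding a small positive-definite quadratic form to $\mathcal L$ turns it into $\textnormal{d}_A(\cdot,u)^2+\textnormal{const}$, and the non-degenerate critical points persist with their indices.
\end{proof}

\section{ADDITIONAL PROOFS}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:sv}}\label{app:sv}
\begin{proof}
Here $U$ contains all forms of multidegree $\mathbf m$, so it realizes every $C$. Take $C_{\nu\mu}=\rho_\nu\rho_\mu$, where the $\rho_\nu$ are distinct powers of $n+1$, and order the letters by decreasing $\rho_\nu$. Then \eqref{eq:super} holds for every word of length at most $n$, so all regular configurations are admissible. The claim follows from Lemma \ref{lem:ged} and Proposition \ref{prop:dist}.
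\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
We first exhibit matrices that a CNN realizes for all strides. The letters are now the nodes of a complete $r$-ary tree with leaves $0\leq e<r^{L-1}$. We identify $\nu=(i,a)$ with its set of leaves $\{e: ar^i\leq e<(a+1)r^i\}$, and write $S_\nu=S_i$.

\begin{lem}\label{lem:cnn}
Let $B$ be a symmetric matrix with positive entries, indexed by the leaves. Then the measurements of $\M$ realize
\[
C_{\nu\mu}=S_\nu S_\mu\sum_{e\in\nu,\ e'\in\mu}B_{ee'}.
\]
\end{lem}
\begin{proof}
A \emph{labelling} $J$ assigns a number $J_\nu\in\{0,\dots,p_i\}$ to each node $\nu$ of layer $i$. Put $\pi_e(J)=\sum_{\nu\ni e}S_\nu J_\nu$ and $\gamma_{ij}(J)=\#\{a:J_{(i,a)}\geq j\}$. Expanding every $r$-th power as a product of $r$ factors gives
\begin{equation}\label{eq:tree}
\varphi_z(x)=\sum_Jz^{\gamma(J)}\prod_ex[\pi_e(J)].
\end{equation}
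We have $\sum_e\pi_e=\sum_{i,j}S_ir^i\gamma_{ij}$. Hence the substitution $x[l]\mapsto\delta^lx[l]$ has the same effect as $z_{ij}\mapsto\delta^{S_ir^i}z_{ij}$. This proves the first condition of Definition \ref{def:realize}.

For the second one, consider the linear functional that sends the monomial $\prod_ex[\pi_e]$ to $\varepsilon^{\psi(\pi)}$, where
\[
\psi(\pi)=-K\sum_{e<e'}|\pi_e-\pi_{e'}|+\frac12(\pi^{\downarrow})^\top B\,\pi^{\downarrow}
\]
and $\pi^\downarrow$ is the non-increasing rearrangement of $\pi$. It is well defined because $\psi$ is symmetric. Let $F_\varepsilon$ be its value on $\varphi_z$.

Write $J_i(e)$ for the label of the node of layer $i$ that contains $e$. The triangle inequality gives
\[
\sum_{e<e'}|\pi_e-\pi_{e'}|\leq\sum_iS_i\sum_{e<e'}|J_i(e)-J_i(e')|=\sum_{i,j}S_ir^{2i}\,\gamma_{ij}(m_i-\gamma_{ij}).
\]
Equality holds if, and only if, a single permutation of the leaves makes all the functions $J_i(\cdot)$ non-increasing. For each $\gamma\in\Gamma$, the labelling $J(\gamma)=(J_\nu(\gamma))_\nu$ has exponent $\gamma$ and is non-increasing in each layer. Every labelling with exponent $\gamma$ that attains equality thus satisfies $\pi^\downarrow=\pi(J(\gamma))$. For these labellings, $\psi$ equals \eqref{eq:lift} with $K_i=KS_ir^{2i}$. For all others, the two sides of the inequality differ by at least $1$, so $\psi$ is strictly larger once $K$ is large. Therefore, $F_\varepsilon$ has the required form, with positive integers $b_\gamma$.
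\end{proof}

We are now ready to prove Theorem \ref{thm:exact}.

\begin{proof}
(i) For non-overlapping filters, the position $\sum_iS_ij_i$ determines all $j_i\in\{0,\dots,p_i\}$. Given vectors $u_i\in\R^{k_i}$ with non-negative entries, put $x[\sum_iS_ij_i]=\prod_iu_i[j_i]^{1/r^i}$, and set the other entries to zero. Then \eqref{eq:tree} factors as
\begin{equation}\label{eq:rankone}
\varphi_{\mathbf w}(x)=\prod_i\langle w_i,u_i\rangle^{m_i}.
\end{equation}
These products span all forms of multidegree $\mathbf m$. Hence $\M$ is linearly isomorphic to $\V$, and Theorem \ref{thm:sv} applies.

In the other two cases, by Lemma \ref{lem:ged} and Proposition \ref{prop:dist}, it suffices to choose $B$ in Lemma \ref{lem:cnn} so that every content occurring in a configuration is dominated.

(ii) Let all entries of $B$ equal $1$. Then $C_{\nu\mu}=\rho_\nu\rho_\mu$ with $\rho_{(i,a)}=S_ir^i$, which at least doubles from each layer to the next. The last layer has only one letter, and a word contains at most one letter of each other layer, counted with multiplicity. Ordering by decreasing layer gives \eqref{eq:super}.

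(iii) The letters are the root and the $r$ leaves. Take $B_{ee'}=(n+1)^{e+e'}+M\one(e=e')$. Put the root first, followed by the leaves in decreasing order. For distinct leaves, $C_{ee'}=(n+1)^{e+e'}$, so the inequalities in which $\nu$ is a leaf follow as in \eqref{eq:super}. The entry of $C$ between the root and any leaf is at least $M$. The inequalities in which $\nu$ is the root therefore hold for large $M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:asym}}\label{app:asym}
\begin{proof}
Lemma \ref{lem:ged} gives $\Delta\leq\ged(\M)\leq(2^{n+1}-1)\Delta$. For the lower bound, take $B_{ee'}=R^{e+e'}$ with $R>2nS_{L-1}$. Then $C_{\nu\mu}=\rho_\nu\rho_\mu$, where $\rho_\nu=S_\nu\sum_{e\in\nu}R^e$. If $e$ is the last leaf of $\nu$, then $R^e\leq\rho_\nu<2S_{L-1}R^e$. By \eqref{eq:super}, a content is dominated whenever its distinct letters have distinct last leaves.

Call a word \emph{separated} if no two of its positions carry letters with the same last leaf. This depends only on the content. A separated word has a dominated content and no repeated letter. Apply Corollary \ref{cor:irreg} to each sequence of separated contents. It shows that the fraction of inadmissible configurations is at most the sum of the probabilities of three events for a uniformly random configuration:
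\begin{enumerate}
\item[(a)] some word is not separated;
\item[(b)] $W_0$ begins with a letter $(i,0)$;
\item[(c)] $W_{c+1}$ begins with a letter $(i,m_i-1)$.
\end{enumerate}
The cuts are independent of the letters. Hence (b) and (c) each have probability at most $\frac1n\sum_ip_i/m_i\leq2\bar p/n$.

Two positions at distance $d$ lie in the same word with probability at most $2^{-d}$, so the expected number of such pairs is at most $n-1$. Independent uniform letters of layers $i\leq i'$ have the same last leaf with probability $1/m_i$. At most $(l+1)\bar p^2$ pairs of slots have $L-1-l$ as their lower layer. Therefore, (a) has probability at most
\[
(n-1)\binom n2^{-1}\bar p^2\sum_{l\geq0}(l+1)r^{-l}\leq\frac{8\bar p^2}{n}.
\]
The three bounds sum to at most $12\bar p^2/n$, and Proposition \ref{prop:dist} gives the claimed inequality.

Lastly, a regular configuration can only be inadmissible if it contains letters of two different layers with the same last leaf. This has probability at most $\binom n2/r$. Hence $\ged(\M)-\red(\M)\leq\binom n2\,2^{n+1}\,\ged(\M)/r$, which proves the statement for $r\to\infty$.
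\end{proof}

\subsection{Proof of Corollary \ref{cor:data}}\label{app:data}
\begin{proof}
In both cases, every measurement is the prediction on a single input. For $r=1$, this holds by linearity in $x$. In the second case, write the measurement as a linear combination of at most $\dim U$ evaluations. Place each of the corresponding inputs in the receptive field of its own output, chosen to have a weight of the right sign, and set all other entries to zero. By homogeneity, the remaining positive factors can be absorbed into the inputs.

Now take inputs with predictions $P_0,\eta^{1/2}P_1,\dots,\eta^{n/2}P_n$, and give them the labels $1,0,\dots,0$. The resulting loss is \eqref{eq:loss}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}}\label{app:loss}
\begin{proof}
Put $Q(\mathbf w)=\sum_{\mathcal D}\varphi_{\mathbf w}(x)^2$ and $\ell(\mathbf w)=\sum_{\mathcal D}y\,\varphi_{\mathbf w}(x)$. At $\kappa\varphi_{\mathbf w}$, the loss is $\kappa^2Q-2\kappa\ell+\textnormal{const}$. Minimizing over $\kappa$ shows that every non-degenerate critical point of $Q/\ell^2$, as a function of the filters up to scale, gives one of the loss. If the inputs are spanning, then $Q$ is positive on non-zero filters, and the labels can be chosen to produce any $\ell\in U$.

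(i) Let $Q_0=\prod_i\|w_i\|^{2m_i}$. We first show that every pair $(Q,\ell)$ with $Q$ close to $Q_0$ comes from a dataset, after an invertible linear change of each filter. Such a change preserves the number of critical points, since $\M$ is linearly isomorphic to $\V$.

The forms $\prod_i\langle w_i,u_i\rangle^{2m_i}$ span the forms of multidegree $2\mathbf m$, and their average over unit vectors $u_i$ is a positive multiple of $Q_0$. Hence $Q_0$ lies in the interior of the convex cone that they generate, and so does $Q$. We can thus write $Q$ as a finite sum of such forms, and include enough terms for the products $\prod_i\langle w_i,u_i\rangle^{m_i}$ to span $U$. For each $i$, choose a linear form that vanishes on none of the vectors $u_i$ that occur, and change their signs to make it positive on them. A basis of linear forms close to this one gives coordinates in which all these vectors have positive entries. Then \eqref{eq:rankone} provides the inputs.

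Put $p=k-1$ and $n'=n-p$. Since $r$ is even, $N=\prod_{i<L-1}\|w_i\|^{m_i}$ is a polynomial. Apply Proposition \ref{prop:polar} to the first $L-1$ filters and all forms of multidegree $(2m_i)_{i<L-1}$, with $C$ as in Section \ref{app:sv} and with $P_0=N^2$. Write $\phi_t=P_t/N^2$ and $w_{L-1}=(b_0,\dots,b_p)$, and take
\[
\ell=b_0N,\qquad Q=Q_0+2\theta\sum_{t=1}^pb_0b_tP_t+\theta^2\eta\,b_0^2P_{p+1},
\]
where $\eta>0$ and $\theta>0$ are small. Then
\[
\frac Q{\ell^2}=1+\sum_{t=1}^p\Big(\frac{b_t}{b_0}+\theta\phi_t\Big)^2+\theta^2\Big(\eta\,\phi_{p+1}-\sum_{t=1}^p\phi_t^2\Big).
\]
Each non-degenerate critical point of the last bracket gives one of $Q/\ell^2$. The critical equations of the bracket can be written as
\[
\phi_t=-\eta\lambda_t/2\quad(1\leq t\leq p),\qquad d\phi_{p+1}+\sum_{t=1}^p\lambda_t\,d\phi_t=0.
\]
At $\eta=0$ this is a Lagrange system. As in Proposition \ref{prop:dist}, we obtain one critical point for each regular configuration with $W_0$ empty and $c=p$.

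There are $2^{n'}\Delta/\binom np$ words of length $n'$ for the doubled degrees, and $\binom{n'}p$ ways of cutting each of them. By Corollary \ref{cor:irreg} and the description of random words in Section \ref{app:config}, the irregular fraction is at most $(p^2+p)/n'$. The number of critical points is thus at least $(1-o(1))2^{n-p}\Delta$. Since $\ged(\M)<2^{n+1}\Delta$, the claim follows.

(ii) Take $C$ as in Section \ref{app:asym}. Apply Proposition \ref{prop:polar} with $P_0=\sqrt Q$, and choose labels such that $\ell=P_1$. Every admissible configuration $(W_0,W_1)$ with $W_0$ empty gives a non-degenerate critical point of $\ell/\sqrt Q$ in $T$ with $\ell\neq0$, and hence one of the loss.

We only use the root and the letters $(i,a)$ with $r\nmid a+1$. The last leaf of $(i,a)$ is $(a+1)r^i-1$, so these letters have distinct last leaves, and all their contents are dominated. Layer $i$ retains $m_i'\geq m_i/2$ letters, and $\sum_i1/m_i'\leq3$. There are thus at least $2^{-n}\Delta$ words $W_1$ in these letters. The fraction of them with two equal adjacent letters is at most
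\[
(n-1)\binom n2^{-1}\sum_i\binom{p_i}2\frac1{m_i'}\leq\frac{3\bar p^2}n .
\]
The only retained letter in $Z$ is the root, which begins a fraction at most $\bar p/n$ of the words. Corollary \ref{cor:irreg} concludes the proof.
\end{proof}

\section{A TOY EXAMPLE}\label{app:toy}
Consider the example of \cite[Appendix C]{smk}, with $L=2$, $k_0=k_1=2$, $s_0=1$ and $r=2$. Writing $z=z_{01}$ and $z'=z_{11}$, its measurements are spanned by
\[
1,\qquad z,\qquad z^2+z',\qquad zz',\qquad z^2z' .
\]
They form a hyperplane in the space of forms of bidegree $(2,1)$. The letters are the root $\mathsf R$, which comes first in the order, and the leaves $\mathsf0$ and $\mathsf1$. We have $n=2$ and $\Delta=4$, so there are $28$ configurations. The regular ones are listed below, where $\mathsf x$ stands for either leaf.
\[
\begin{array}{c|l|c}
c&\text{configurations}&\text{number}\\\hline
0&(\mathsf{Rx},\emptyset),\ (\emptyset,\mathsf{xR})&4\\
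1&(\emptyset,\mathsf{Rx},\emptyset),\ (\emptyset,\mathsf{xR},\emptyset),\ (\mathsf1,\mathsf R,\emptyset),\ (\emptyset,\mathsf R,\mathsf0)&6\\
2&(\emptyset,\mathsf R,\mathsf x,\emptyset),\ (\emptyset,\mathsf x,\mathsf R,\emptyset)&4
\end{array}
\]
All of them are admissible for the matrix $C$ from case (ii) of Theorem \ref{thm:exact}. They give $14$ real critical points, which is the generic Euclidean distance degree of this neuromanifold. The four points from the last row are local minima.

\end{document}
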